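# Local SGD Needs Polynomially Fewer Samples than Minibatch SGD for Learning Single-Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that local steps can lower the sample complexity of distributed SGD by a polynomial factor, even when all workers draw from the same data. The task is to learn a Gaussian single-index model in dimension $d$ with generative exponent $k\ge3$. Local SGD with $H$ local steps and $O(\log d)$ communication rounds recovers the hidden direction from $\tilde O(d^{k-1}/H)$ samples, for every $H$ between $\mathrm{polylog}(d)$ and $d^{k/2-1}$. The largest $H$ gives $\tilde O(d^{k/2})$, which matches the statistical query and low-degree lower bounds. The algorithm injects no noise and does not smooth the loss.

We complement this with an unconditional lower bound for models with noisy labels. With $R\ll d$ rounds, minibatch SGD needs $\Omega(d^{k-1}/R^{k-2})$ samples, regardless of its loss, batch sizes, step sizes and data reuse. At equal communication the two methods are therefore separated by a factor $\tilde\Omega(d^{k/2-1})$ in sample size. At equal sample size they are separated exponentially in the number of rounds.

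## 1 Introduction

We study distributed methods for the empirical risk minimization problem
$$
\min_{\theta\in\mathbb S^{d-1}}\ \frac1n\sum_{i=1}^n f_i(\theta),\qquad f_i(\theta)=\ell(\langle\theta,x_i\rangle,y_i),\tag{1.1}
$$
where $x_i\sim N(0,I_d)$ and the label $y_i$ depends on $x_i$ only through $\langle\theta^*,x_i\rangle$. In each round, the workers may average one vector. In minibatch SGD they average gradients taken at a shared model. In Local SGD [22, 26] each worker takes several steps of its own, and they average the resulting models.

Local SGD was designed to save communication, but experiments show that it can also generalize better than minibatch SGD on the same training set [20, 15]. This leads to the question we address: *with homogeneous data and equal communication, can Local SGD learn from substantially fewer samples than every tuning of minibatch SGD?*

To our knowledge the question has been open. Woodworth et al. [28] compared the two methods in an oracle model where every gradient uses a fresh sample, so the number of samples equals the number of gradients. In that model, the better of accelerated minibatch and single-machine SGD is already minimax optimal for smooth convex problems, up to logarithms [29]. Gu et al. [15] showed through a diffusion approximation that Local SGD drifts faster towards flat minimizers, which does not by itself bound the test error. The feature learning advantages proved in [11, 4] rely on heterogeneous clients.

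Single-index models are a natural place to look for an answer. Their difficulty is governed by the generative exponent $k$ [13]. Online SGD uses $\tilde\Theta(d^{k-1})$ samples in the step-size range studied in [7], whereas specially designed algorithms use $\tilde O(d^{k/2})$ [12, 13, 10].

In this paper we answer the question affirmatively. With logarithmically many rounds, minibatch SGD is confined to the first of these rates, and Local SGD attains the second.

### 1.1 Our Contributions

- We show that Local SGD, with batch size one and step sizes proportional to $1/\sqrt j$, learns every Gaussian single-index model with $k\ge3$ from $\tilde O(d^{k-1}/H)$ samples in $O(\log d)$ rounds. The gain is linear in the number $H$ of local steps until the rate reaches $\tilde O(d^{k/2})$.

- We prove a lower bound for every algorithm that accesses the data matrix through $R\ll d$ adaptive matrix–vector products. Under a label noise condition, it needs $\Omega(d^{k-1}/R^{k-2})$ samples, even with unlimited computation. This covers multi-pass minibatch SGD, full-batch gradient descent, momentum and Adam. The bound is tight up to logarithms when $R$ is polylogarithmic and at least of order $\log d$.

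- Together these results give a separation of $\tilde O(d^{k/2})$ against $\tilde\Omega(d^{k-1})$ in samples, and of $O(\log d)$ against $\tilde\Omega(\sqrt d)$ in rounds.

### 1.2 Additional Related Work

Averaging gradients over scattered parameters is a known way to improve the signal-to-noise ratio. It appears in the homotopy and replica methods for tensor PCA [1, 8], the smoothed loss of Damian et al. [12], and the random weight perturbations of Chen et al. [10]. Joshi et al. [17] traced the gain to information carried by the norms of the inputs. Wei et al. [27] obtained the same effect from the time average of a Langevin diffusion.

These works are the closest to our upper bound, and the smoothing mechanism is theirs. In all of them the scattering is supplied externally. In Local SGD it is produced by the very samples whose noise must be averaged out, and this dependence is what our analysis has to control. Wei et al. also pose a conjecture about the time average of one long SGD run. That is a different algorithm, and we do not study it.

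Data reuse is known to implement label transformations, which can replace the information exponent by the generative exponent [2, 19]. Kovačević et al. [18] separate full-batch gradient descent from one-pass SGD in a single-index problem. Our lower bound limits what reuse can achieve in few steps once $k\ge3$.

Among lower bounds, [7, 5] treat one-pass SGD, and [14] treats algorithms with bounded memory. Celentano et al. [9] treat general first-order methods when $n\asymp d$ and the number of iterations is fixed. We allow both $n/d$ and $R$ to be polynomial in $d$. We borrow from Simchowitz et al. [24] the idea of stopping a likelihood ratio when the queries first correlate with the signal.

### 1.3 Notation and Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm. For a unit vector $\theta$, let $P_\theta=I-\theta\theta^\top$. Let $\operatorname{unit}(u)=u/|u|$, with $\operatorname{unit}(0)=0$. We set $L=\log d$ and always take $d$ sufficiently large. Constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the model parameters $k,\beta,B$ of Section 3 and on fixed moment orders. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $L$.

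**Hermite Polynomials.** Let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials, so that $h_l'=\sqrt l\,h_{l-1}$. We abbreviate $h=h_{k-1}$. For unit vectors with $\langle\theta,\theta'\rangle=\Gamma$, we have $\mathbb E[h_l(\langle\theta,x\rangle)h_{l'}(\langle\theta',x\rangle)]=\Gamma^l\mathbf 1\{l=l'\}$. Differentiating the case $l=l'=k$ along $u\perp\theta$ and $u'\perp\theta'$ gives
$$
\mathbb E\big[h(\langle\theta,x\rangle)h(\langle\theta',x\rangle)\langle u,x\rangle\langle u',x\rangle\big]=\Gamma^{k-1}\langle u,u'\rangle+(k-1)\Gamma^{k-2}\langle u,\theta'\rangle\langle u',\theta\rangle.\tag{1.2}
$$

**Three Standard Inequalities.**

- *Burkholder.* Martingale differences satisfy $\|\sum_i\xi_i\|_p^2\le C_p\sum_i\|\xi_i\|_p^2$ for $p\ge2$.
- *Gronwall.* If nonnegative numbers satisfy $x_j\le b_j+\sum_{i=1}^jw_ix_{i-1}$ and $b_j$ is nondecreasing, then $x_j\le b_j\exp(\sum_{i\le j}w_i)$.
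- *Geometric Brascamp–Lieb* [3]. Suppose unit vectors $u_i$ in a Euclidean space $E$ and weights $c_i>0$ satisfy $\sum_ic_iu_iu_i^\top=I_E$. Then $\int_E\prod_iF_i(\langle u_i,x\rangle)^{c_i}dx\le\prod_i(\int_{\mathbb R}F_i)^{c_i}$ for all integrable $F_i\ge0$.

## 2 Review of Distributed SGD Algorithms

Minibatch SGD evaluates all gradients of a round at the same point.

> **Algorithm 1: Minibatch SGD**
>
> **for** $r=1,\dots,R$: choose a batch $I_r\subseteq[n]$ and a step size $\gamma_r$, and set
> $$w_r=\operatorname{unit}\Big(w_{r-1}-\frac{\gamma_r}{|I_r|}\sum_{i\in I_r}P_{w_{r-1}}\nabla f_i(w_{r-1})\Big).$$

Let $X\in\mathbb R^{n\times d}$ have rows $x_i$. For any loss in (1.1), a minibatch gradient at $w$ equals $X^\top v$, where $v$ is computed from $Xw$ and the labels. Algorithm 1 therefore belongs to the following class.

**Definition 2.1.** An *$R$-round synchronous method* is a randomized algorithm that knows the model and sees all labels. It makes at most $R$ forward queries $u\mapsto Xu$ and at most $R$ backward queries $v\mapsto X^\top v$, adaptively and in any order. It then outputs a unit vector $\hat\theta$.

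The class permits overlapping batches, losses that change over time, injected noise, iterate averaging and any update rule at the server.

Local SGD also averages one vector per round. We use the form with a separate server step [23], which we normalize. One minibatch gradient at the end provides the final accuracy.

> **Algorithm 2: Local SGD**
>
> **input:** $M$ workers; step sizes $\eta_1,\dots,\eta_H$; disjoint shards $D_1,\dots,D_R$ of size $N$, and a further shard $D_{R+1}$ of size $N'$
>
> Draw $w_0$ uniformly from $\mathbb S^{d-1}$.
>
> **for** $r=1,\dots,R$:
> 1. Each worker independently draws $i_1,\dots,i_H$ from $D_r$, uniformly without replacement. Starting at $\theta_0=w_{r-1}$, it computes
> $$\theta_j=\operatorname{unit}\big(\theta_{j-1}-\eta_jP_{\theta_{j-1}}\nabla f_{i_j}(\theta_{j-1})\big),\qquad j=1,\dots,H.$$
> 2. The server receives the average $\bar\theta$ of the $M$ final iterates. It sets $g=P_{w_{r-1}}\bar\theta$ and $w_r=\operatorname{unit}\big(w_{r-1}+\tfrac14\operatorname{unit}(g)\big)$.
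>
> **output:** $\hat\theta=\operatorname{unit}\big(-\sum_{i\in D_{R+1}}\nabla f_i(w_R)\big)$

## 3 Main Theory

The samples are i.i.d. Write $z^*=\langle\theta^*,x\rangle$, and let $\mathsf P$ be the law of $(z^*,y)$. This law does not depend on $d$, and $P_{\theta^*}x$ is independent of $(z^*,y)$.

**Assumption 3.1 (Generative exponent).** For some $k\ge3$, we have $\mathbb E[h_l(z^*)\mid y]=0$ for $1\le l<k$, and $\beta:=\mathbb E\big|\mathbb E[h_k(z^*)\mid y]\big|>0$.

Let $T(y)\in\{\pm1\}$ be the sign of $\mathbb E[h_k(z^*)\mid y]$, with ties broken arbitrarily. For binary labels, $T(y)=\pm y$. We run Algorithm 2 on the correlation loss of one Hermite neuron:
$$
f_i(\theta)=-k^{-1/2}\,T(y_i)\,h_k(\langle\theta,x_i\rangle),\qquad-\nabla f_i(\theta)=T(y_i)\,h(\langle\theta,x_i\rangle)\,x_i.
$$

The variable $T-\mathbb ET$ is orthogonal to all polynomials in $z^*$ of degree below $k$, and $\mathbb E[(T-\mathbb ET)(z^*)^k]=\sqrt{k!}\,\beta$. The vector $h(\langle\theta,x\rangle)x$ has mean zero. It is a polynomial of degree at most $k$ in $z^*$, and the coefficient of $(z^*)^k$ is $\langle\theta,\theta^*\rangle^{k-1}\theta^*/\sqrt{(k-1)!}$. Hence
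$$
\mathbb E[T(y)h(\langle\theta,x\rangle)x]=\kappa\langle\theta,\theta^*\rangle^{k-1}\theta^*,\qquad\kappa=\sqrt k\,\beta.\tag{3.1}
$$

The second assumption is needed only for the lower bound.

**Assumption 3.2 (Noisy labels).** Let $\mathsf P_0$ be the product of the marginals of $\mathsf P$. The density $\Lambda=d\mathsf P/d\mathsf P_0$ exists and satisfies $1/B\le\Lambda\le B$.

Models satisfying both assumptions exist for every $k$. Take $y\in\{\pm1\}$ with $\mathbb E[y\mid z^*]=\pi(z^*)\mathbf 1\{|z^*|\le1\}$. Here $\pi$ is the degree-$k$ orthogonal polynomial for the Gaussian weight on $[-1,1]$, scaled so that $|\pi|\le1/2$ there.

**Theorem 3.3 (Local SGD).** *Suppose Assumption 3.1 holds. Let $\epsilon\in(0,1)$, and let $H$ be an integer with $L^6\le H\le d^{k/2-1}$. Run Algorithm 2 with*
$$
\eta_j=\frac1{\sqrt{(k-2)dj}},\quad R=\lceil\log_2d\rceil,\quad N=\Big\lceil\frac{L^6d^{k-1}}H\Big\rceil,\quad M=\big\lceil NH^{1/(k-2)}\big\rceil,\quad N'=\Big\lceil\frac{Ld}{\epsilon^2}\Big\rceil.
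$$
*Then $\min_\pm|\hat\theta\pm\theta^*|\le\epsilon$ with probability at least $1-C/L$. The number of samples is*
$$
n=RN+N'=O\Big(\frac{L^7d^{k-1}}H+\frac{Ld}{\epsilon^2}\Big).
$$

**Remark 3.4.** At $H=\lfloor d^{k/2-1}\rfloor$ the sample size is $\tilde O(d^{k/2}+d/\epsilon^2)$. The exponent $k/2$ is optimal among efficient statistical query and low-degree algorithms [13]. The local rounds use $\tilde O(d^{k-1}H^{1/(k-2)})$ gradients in total. This is at most $\tilde O(\sqrt d)$ times the number used by online SGD.

We next turn to minibatch SGD.

**Theorem 3.5 (Synchronous methods).** *Suppose Assumptions 3.1 and 3.2 hold, and let $\theta^*$ be uniform on $\mathbb S^{d-1}$. For every $R\ge1$, every $R$-round synchronous method and every $\omega\in(0,1/2]$,*
$$
\mathbb P\big(|\langle\hat\theta,\theta^*\rangle|>\omega\big)\le\exp\big(C(R+n\omega^{2k-2})-c\,d\omega^2\big).
$$

Call an algorithm *successful* if $|\langle\hat\theta,\theta^*\rangle|>1/2$ with probability at least $1/2$.

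**Corollary 3.6 (Separation).** *Under Assumptions 3.1 and 3.2, every successful $R$-round synchronous method has $R\gtrsim d$ or $n\gtrsim d^{k-1}/R^{k-2}$. Moreover:*

1. *Local SGD is successful with $O(\log d)$ rounds and $\tilde O(d^{k/2})$ samples.*
2. *A successful synchronous method with $\mathrm{polylog}(d)$ rounds needs $\tilde\Omega(d^{k-1})$ samples. This is attained, up to logarithms, in $O(\log d)$ rounds.*
3. *A successful synchronous method with $\tilde O(d^{k/2})$ samples needs $\tilde\Omega(\sqrt d)$ rounds.*

**Table 1.** Resources for constant accuracy.

| Method | Rounds | Samples |
|---|---|---|
| Online SGD [7] | one per sample | $\tilde\Theta(d^{k-1})$ |
| Minibatch SGD, any tuning (this paper) | $R\le cd$ | $\Omega(d^{k-1}/R^{k-2})$ |
| Local SGD, $H$ local steps (this paper) | $O(\log d)$ | $\tilde O(d^{k-1}/H)$ |
| Local SGD, $H=\lfloor d^{k/2-1}\rfloor$ (this paper) | $O(\log d)$ | $\tilde O(d^{k/2})$ |

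**Remark 3.7 (Scope).** In Theorem 3.3 the workers share the current shard, and they outnumber its samples. The server takes a normalized step instead of adopting the average. The theorem thus identifies a statistical benefit of local steps, and does not prescribe practical parameters.

Theorem 3.5 is not a lower bound for arbitrary communication protocols. For example, it does not cover methods that weight each sample by a function of $|x_i|$, such as the partial trace estimator of [13].

## 4 Proof Sketch of the Main Results

This section reduces the two theorems to five lemmas. The appendices prove the lemmas in full.

### 4.1 Roadmap of the Proof

Consider one round of Algorithm 2 with shard $D$. Condition on its starting point $w$, which is independent of $D$. A single worker sees i.i.d. samples, so its iterates form the Markov chain
$$
\theta_j=c_j\big(\theta+\eta_jT(y)h(\langle\theta,x\rangle)P_\theta x\big),\qquad c_j=\big(1+\eta_j^2h(\langle\theta,x\rangle)^2|P_\theta x|^2\big)^{-1/2},\tag{4.1}
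$$
where $\theta=\theta_{j-1}$. The law of $c_j$ does not depend on $\theta$. Define
$$
m_j=\langle\theta^*,\theta_j\rangle,\qquad\lambda_j=\prod_{i=1}^j\mathbb Ec_i,\qquad s_j=\lambda_j|m_0|+d^{-1/2}.
$$
The factor $\lambda_j$ measures how much of $w$ a worker retains, and $s_j$ is the typical size of $m_j$.

Lemma B.1 shows that $\lambda_j\asymp j^{-\alpha}$ with $\alpha=1/(2k-4)$. For $1\le j\le H$ and fixed $p>0$, it follows that
$$
\lambda_j\gtrsim d^{-1/4},\qquad s_j\lesssim\lambda_j,\qquad\eta_j\lambda_j^{k-2}\asymp\frac1{j\sqrt d},\qquad\sum_{i\le j}\frac1{i\lambda_i^p}\lesssim\lambda_j^{-p}.\tag{4.2}
$$
We also use $\lambda_{j-1}\asymp\lambda_j$, $s_{j-1}\asymp s_j$ and $\log H\lesssim L$ without further mention.

Call $w$ *admissible* if $|m_0|\le1/2$ and, when $k$ is even, $m_0\ge1/(L\sqrt d)$. Put $\bar m=m_0$ for even $k$, and $\bar m=|m_0|+d^{-1/2}$ for odd $k$. For admissible $w$ we have $|m_0|\le\bar m\le1$ and $d^{-1/2}\le L\bar m$. The size of the signal will be
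$$
S=\bar m\sum_{j=1}^H\eta_js_j^{k-2}\asymp\frac{\bar m}{\sqrt d}\Big(|m_0|^{k-2}\log H+\sqrt H\,d^{-(k-2)/2}\Big).\tag{4.3}
$$
The bound $s_j/\lambda_j\lesssim Ld^{1/4}\bar m$ and the choice of $N$ give
$$
\sum_{j=1}^H\frac{\eta_js_j^{k-1}}{\lambda_j}\lesssim Ld^{1/4}S,\qquad\frac1N\lesssim\frac{S^2}{L^6\bar m^2},\qquad\frac{m_0^2+1/d}N\lesssim\frac{S^2}{L^4}.\tag{4.4}
$$

Let $\theta^\infty=\mathbb E[\theta_H\mid D]$ be the average over infinitely many workers. We split the vector received by the server as
$$
\bar\theta=\underbrace{\mathbb E\theta_H}_{I_1}+\underbrace{\theta^\infty-\mathbb E\theta_H}_{I_2}+\underbrace{\bar\theta-\theta^\infty}_{I_3}.
$$
Lemmas 4.1–4.3 assume the setting of Theorem 3.3 and an admissible $w$.

**Bounding $I_1$: Signal of the Population Chain**

The signal is far smaller than the fluctuations of a trajectory, and the first steps have constant length. We therefore work with the discrete chain itself and compare expectations of test functions, as is done for Langevin algorithms in [30]. Our test functions are the powers of $m_j$.

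**Lemma 4.1.** *We have $\lambda_H^{-1}P_wI_1=A\,P_w\theta^*+e$, where $A\gtrsim S$ and $|e|=o(S)$ uniformly in $w$ and $H$.*

**Bounding $I_2$: Fluctuation of the Shared Data**

After $j$ steps, two workers have inner product about $\lambda_j^2$. By (1.2), averaging the gradient of one sample over the workers' positions shrinks it by a factor $\lambda_j^{k-1}$. Relative to the retained fraction $\lambda_j$, step $j$ then contributes noise $\eta_j\lambda_j^{k-2}\sqrt{d/N}\asymp1/(j\sqrt N)$. Thus the noise grows only logarithmically in $H$, while the signal (4.3) grows like $\sqrt H$.

**Lemma 4.2.** *We have $\mathbb E|I_2|^2\lesssim\lambda_H^2S^2/(L\bar m)^2$ and $\mathbb E\langle\theta^*,I_2\rangle^2\lesssim\lambda_H^2S^2/L^2$.*

**Bounding $I_3$: Finitely Many Workers**

**Lemma 4.3.** *Both bounds of Lemma 4.2 also hold for $I_3$.*

**Bounding the Information in Synchronous Queries**

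For the lower bound we use a simpler experiment. Pairs $(z_i,y_i)$, $i\le n$, are drawn i.i.d. from either $\mathsf P$ or $\mathsf P_0$. An *observer* sees the labels and the vector
$$
o=\omega z+\sqrt{1-\omega^2}\,\xi,
$$
where $\xi\sim N(0,I_n)$ is independent. It may then make at most $R$ adaptive, exact measurements $\langle v,z\rangle$.

For a synchronous method, let $\mathcal U$ be the span of its forward queries and its output, and let $\Pi_{\mathcal U}$ be the orthogonal projection onto it.

**Lemma 4.4.** *Fix a unit vector $\theta$ and an $R$-round synchronous method. Run the method on $X=z\theta^\top+GP_\theta$, where $G$ is an independent standard Gaussian matrix. There are a randomized observer and an event $\mathcal E$ determined by its view such that, under both $\mathsf P$ and $\mathsf P_0$, the event $\mathcal E$ has the same probability as $\{|\Pi_{\mathcal U}\theta|>\omega\}$.*

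**Lemma 4.5.** *Under Assumptions 3.1 and 3.2, there is a constant $\delta\in(0,1)$ with the following property. For every $\omega\in(0,1/2]$, every observer and every event $\mathcal E$ determined by its view,*
$$
\mathbb P_{\mathsf P}(\mathcal E)\le\exp\big(C(R+n\omega^{2k-2})\big)\,\mathbb P_{\mathsf P_0}(\mathcal E)^{\delta/(1+\delta)}.
$$

### 4.2 Proof of Theorems 3.3 and 3.5

*Proof of Theorem 3.3.* For admissible $w$, write
$$
g/\lambda_H=AP_w\theta^*+e',\qquad e'=e+P_w(I_2+I_3)/\lambda_H.
$$
Note that $\langle\theta^*,P_wu\rangle=\langle\theta^*,u\rangle-m_0\langle w,u\rangle$. By Lemmas 4.1–4.3 and Chebyshev's inequality, with probability $1-O(L^{-2})$ we have $|e'|\le A/(100\bar m)$ and $|\langle\theta^*,e'\rangle|\le A/4$. Since $\langle\theta^*,P_w\theta^*\rangle\ge3/4$, on this event
$$
\langle\theta^*,\operatorname{unit}(g)\rangle\ge\frac{1/2}{1+1/(100\bar m)}\ge\min\{1/4,\,25\bar m\}.
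$$
Because $g\perp w$, the next server iterate $w^+$ satisfies
$$
\langle\theta^*,w^+\rangle\ge\tfrac4{\sqrt{17}}\big(m_0+\min\{1/16,\,6\bar m\}\big).\tag{4.5}
$$

For $m_0>0$, the right side is at least $\min\{1/20,2m_0\}$. If $m_0>1/2$, the new overlap is deterministically at least $\frac4{\sqrt{17}}\cdot\frac14>1/20$. So whenever $m_0\ge1/(L\sqrt d)$, the new overlap is at least $\min\{1/20,2m_0\}$ with probability $1-O(L^{-2})$.

With probability $1-O(1/L)$, the initial point satisfies $1/(L\sqrt d)\le|\langle\theta^*,w_0\rangle|\le L/\sqrt d$.

- For even $k$ we may assume this overlap is positive. Indeed, replacing $(\theta^*,z^*)$ by $(-\theta^*,-z^*)$ leaves $k$, $T$ and $\beta$ unchanged.
- For odd $k$, (4.5) gives $\langle\theta^*,w_1\rangle\ge d^{-1/2}$ whatever the initial sign.

A union bound over the rounds yields $\langle\theta^*,w_R\rangle\ge1/20$ with probability $1-O(1/L)$.

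Let $\hat g$ be the average negative gradient on $D_{R+1}$. By (3.1), its conditional mean is a multiple of $\theta^*$ of length at least $\kappa20^{1-k}$. Also $\mathbb E|\hat g-\mathbb E\hat g|^2\lesssim d/N'\le\epsilon^2/L$. Chebyshev's inequality and $|\operatorname{unit}(u)-\operatorname{unit}(u')|\le2|u-u'|/|u'|$ finish the proof. ∎

*Proof of Theorem 3.5.* Under $\mathsf P$, the matrix in Lemma 4.4 is the data matrix with $\theta^*=\theta$. Under $\mathsf P_0$, it is standard Gaussian and independent of the labels, so the law of $\mathcal U$ does not depend on $\theta$.

Fix a subspace $\mathcal U$ of dimension at most $R+1$. Write a uniform $\theta$ as $x/|x|$ with $x\sim N(0,I_d)$. Jensen's inequality in $|x|^2$ gives
$$
\mathbb Ee^{d|\Pi_{\mathcal U}\theta|^2/4}\le\mathbb Ee^{|\Pi_{\mathcal U}x|^2/4}\le2^{(R+1)/2}.
$$
Averaged over $\theta$, the $\mathsf P_0$-probability of $\{|\Pi_{\mathcal U}\theta|>\omega\}$ is therefore at most $2^{(R+1)/2}e^{-d\omega^2/4}$.

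Apply Lemmas 4.4 and 4.5 for each $\theta$, and average using the concavity of $t\mapsto t^{\delta/(1+\delta)}$. The theorem follows because $\hat\theta\in\mathcal U$. ∎

## 5 Conclusions and Future Work

We have shown that local steps can substitute for data. In Gaussian single-index models, $H$ local steps divide the sample complexity by $H$, up to logarithms, until the conjectured computational limit is reached. No tuning of minibatch SGD obtains a polynomial gain with comparable communication.

Three questions remain. We do not know whether the factor $H$ is optimal for Local SGD, or whether the factor $R^{k-2}$ is tight when $R$ is polynomial in $d$. It would also be valuable to prove a separation with far fewer workers and plain averaging at the server.

## A Proof of the Corollary

Let $C,c$ be the constants of Theorem 3.5, and put $\omega^2=(2C+1)R/(cd)$. If $\omega\le1/2$ and $n\omega^{2k-2}\le R$, the success probability is at most $e^{-R}<1/2$. A successful method must violate one of these two conditions. Hence $R\gtrsim d$ or $n\gtrsim d^{k-1}/R^{k-2}$. This gives the lower bounds in items 2 and 3. Item 1 is Theorem 3.3 with $\epsilon=1/2$.

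For the upper bound in item 2, start from a uniform point. Repeat the output step of Algorithm 2 on fresh batches of size $\lceil L^{2k+2}d^{k-1}\rceil$. Suppose the current overlap $m$ satisfies $|m|\ge1/(L\sqrt d)$. With probability $1-O(L^{-2})$, the average negative gradient differs from (3.1) by at most $|m|^{k-1}/L$ along $\theta^*$, and by at most $|m|^{k-2}/L^2$ in norm. The new absolute overlap is then at least
$$
\frac{(\kappa-1/L)|m|}{\kappa|m|+L^{-2}}\ge\min\{2|m|,\,0.9\}.
$$
So $O(\log d)$ rounds suffice. ∎

## B Proof of Technical Lemmas

The auxiliary lemmas stated in this appendix are proved in Appendix C.

### B.1 Proof of Lemma 4.1

We need an expansion of one step and two facts about the overlaps.

**Lemma B.1.** *Fix a unit vector $\theta$, and put $m=\langle\theta^*,\theta\rangle$ and $s=|m|+d^{-1/2}$. Let $\theta^+=\theta+\Delta_j$ be the result of step $j\le H$ of (4.1) on a fresh sample.*

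*(a) For every fixed $p$ and every vector $u$, we have $\|\langle\Delta_j,u\rangle\|_p\lesssim|\langle\theta,u\rangle|/j+\eta_j|u|$ and $\big\||\Delta_j|\big\|_p\lesssim j^{-1/2}$.*

*(b) We have $\mathbb E\theta^+=(\lambda_j/\lambda_{j-1})\theta+v_j(\theta)$, where*
$$
|v_j(\theta)-\eta_j\kappa m^{k-1}P_\theta\theta^*|\lesssim\eta_js^{k-1}/j.
$$
*In particular $|v_j(\theta)|\lesssim\eta_js^{k-1}$.*

*(c) For integers $1\le p\le k-1$,*
$$
\mathbb E\langle\theta^*,\theta^+\rangle^p=\sum_{l=0}^{\lfloor p/2\rfloor}a_{p,l}(j)\,m^{p-2l}+O\Big(\sum_{i\le p,\ i\text{ odd}}\eta_j^is^{p+k-2i}\Big).
$$
*The coefficients are positive and do not depend on $\theta$. They satisfy $a_{p,l}(j)\asymp(dj)^{-l}$, $a_{1,0}(j)=\lambda_j/\lambda_{j-1}$ and $\prod_{i\le j}a_{p,0}(i)\asymp j^{-p\alpha}$. In particular $\lambda_j\asymp j^{-\alpha}$.*

**Lemma B.2.** *For every fixed $p$ and all $j\le H$, we have $\|m_j\|_p\lesssim s_j$.*

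**Lemma B.3.** *For admissible $w$ and $j\le H$, we have $|\mathbb Em_j-\lambda_jm_0|\lesssim Ld^{-1/2}s_j$ and*
$$
\mathbb Em_j^{k-1}\ge c\,\lambda_j\bar ms_j^{k-2}\,\mathbf 1\{j\ge k-1\}-CL^kd^{-1/2}s_j^{k-1}.
$$

*Proof of Lemma 4.1.* Lemma B.1(b) gives $\mathbb E\theta_H/\lambda_H=w+\sum_j\mathbb Ev_j(\theta_{j-1})/\lambda_j$. Apply $P_w$, and use $P_\theta\theta^*=\theta^*-m\theta$ together with Lemma B.2. This gives the stated decomposition with
$$
A=\kappa\sum_{j=1}^H\frac{\eta_j\,\mathbb Em_{j-1}^{k-1}}{\lambda_j},\qquad|e|\lesssim\sum_{j=1}^H\frac{\eta_j}{\lambda_j}\Big(\frac{s_j^{k-1}}j+s_j^k\Big).
$$

In the sum defining $S$, each term with $j<k$ is comparable to the term $j=k$. Lemma B.3 and (4.4) therefore yield $A\ge cS-CL^{k+1}d^{-1/4}S\gtrsim S$.

For the error, use $s_j^p\lesssim(\lambda_j|m_0|)^p+d^{-p/2}$, (4.2) and $\alpha\le1/2$:
$$
\begin{aligned}
\sqrt d\,|e|&\lesssim|m_0|^{k-1}\sum_j\big(j^{-2}+j^{-1-\alpha}\big)+d^{-\frac{k-1}2}\sum_jj^{-\frac32+\alpha}+\sqrt H\,d^{-\frac k2+\frac14}\\
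&\lesssim|m_0|^{k-1}+Ld^{-\frac{k-1}2}+\sqrt H\,d^{-\frac k2+\frac14}.
\end{aligned}
$$
By (4.3), $\sqrt d\,S\gtrsim|m_0|^{k-1}\log H+\sqrt H\,d^{-(k-1)/2}/L$. Hence
$$
|e|/S\lesssim1/\log H+L^2/\sqrt H+Ld^{-1/4},
$$
which tends to zero because $H\ge L^6$. ∎

### B.2 Proof of Lemma 4.2

We generate a worker's indices in two stages. First permute the shard uniformly, and cut from it disjoint groups of sizes
$$
n_j=\Big\lfloor\frac N{j(1+\log H)}\Big\rfloor,\qquad j=1,\dots,H.
$$
These sizes sum to at most $N$. Then choose the $j$th sample uniformly from group $j$. The resulting tuple is uniform among ordered tuples of distinct indices, as required. With $\rho_j=1/n_j$, the choices of $N$ and $H$ give
$$
\rho_j\lesssim jL/N\lesssim1/d.\tag{B.1}
$$

Let $\nu_j$ be the conditional law of $\theta_j$ given the shard and the permutation, and write $\nu_j[f]=\int f\,d\nu_j$. It depends only on the first $j$ groups, whose entries are i.i.d. samples. We have $\theta^\infty=\mathbb E[\nu_H[\theta]\mid D]$. By Jensen's inequality, it suffices to prove both bounds with $\nu_H[\theta]$ in place of $\theta^\infty$.

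For any bounded vector-valued $f$,
$$
\mathbb E\big|\nu_j[f]-\mathbb Ef(\theta_j)\big|^2\lesssim d^{-1}\,\mathbb E|f(\theta_j)|^2.\tag{B.2}
$$
To see this, take the Hoeffding decomposition [16] $f(\theta_j)=\sum_{J\subseteq[j]}f_J$ in the $j$ samples used. The quantity $\nu_j[f]$ averages each $f_J$ over all choices from the groups in $J$, and distinct terms are orthogonal. The left side of (B.2) thus equals $\sum_{J\ne\emptyset}\big(\prod_{i\in J}\rho_i\big)\mathbb E|f_J|^2$, and (B.1) applies.

Let $(\theta_j)$ and $(\theta_j')$ be two runs that choose independently from the same groups. Given the groups, the pair has law $\nu_j\otimes\nu_j$. Unconditionally, at step $j$ the runs use the same fresh sample with probability $\rho_j$, and independent fresh samples otherwise. Put $\Gamma_j=\langle\theta_j,\theta_j'\rangle$.

**Lemma B.4.** *For $j\le H$, we have $\|\Gamma_j\|_{k-1}\lesssim\lambda_j^2$.*

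**Lemma B.5.** *Let $\nu_{j-1}[\Delta_j]$ be the increment caused by one fresh sample, averaged over $\theta\sim\nu_{j-1}$. Then*
$$
\mathbb E|\nu_{j-1}[\Delta_j]|^2\lesssim\frac{\lambda_j^2}{j^2},\qquad\mathbb E\langle\theta^*,\nu_{j-1}[\Delta_j]\rangle^2\lesssim\frac{\lambda_j^2}{j^2}\Big(m_0^2+\frac1d\Big).
$$

*Proof of Lemma 4.2.* Given the first $j-1$ groups, $\nu_j[\theta]-\nu_{j-1}[\theta]$ is an average of $n_j$ independent copies of $\nu_{j-1}[\Delta_j]$. Let $\zeta_j$ be this average minus its conditional mean. By Lemma B.1(b),
$$
\frac{\nu_H[\theta]-\mathbb E\theta_H}{\lambda_H}=\sum_{j=1}^H\frac{\zeta_j}{\lambda_j}+\sum_{j=1}^H\frac{\nu_{j-1}[v_j]-\mathbb Ev_j(\theta_{j-1})}{\lambda_j}.
$$

The first sum is a martingale. By Lemma B.5 and (B.1), its second moment is $O(\sum_j\rho_j/j^2)=O(L^2/N)$. Its component along $\theta^*$ has second moment $O(L^2(m_0^2+1/d)/N)$. By (4.4), these are $O(S^2/(L^4\bar m^2))$ and $O(S^2/L^2)$ respectively.

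By (B.2), Lemma B.2 and (4.4), the second sum has root mean square at most
$$
Cd^{-1/2}\sum_j\eta_js_j^{k-1}/\lambda_j\lesssim Ld^{-1/4}S\lesssim S/L.
$$
Both claims follow, since $\bar m\le1$. ∎

### B.3 Proof of Lemma 4.3

Given $D$, the workers are i.i.d. Hence $\mathbb E|I_3|^2\le1/M$, and Lemma B.2 gives $\mathbb E\langle\theta^*,I_3\rangle^2\le\mathbb Em_H^2/M\lesssim(m_0^2+1/d)/M$. Since $\lambda_H^2\asymp H^{-1/(k-2)}$, we have $1/M\lesssim\lambda_H^2/N$. Now apply (4.4). ∎

### B.4 Proof of Lemma 4.4

The observer simulates the method, treating its output as one more forward query. It halts, without answering, at the first forward query that makes the projection of $\theta$ onto the span of the forward queries longer than $\omega$. Let $\mathcal E$ be the event that it halts. It suffices to produce all earlier answers with the correct conditional law given $(z,y)$. We combine Gaussian conditioning, as in [6], with a Brownian representation of adaptively scaled Gaussian noise, as in [25].

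Put $t_*=\omega^2/(1-\omega^2)$. Then $(t_*/\omega)\,o=t_*z+\sqrt{t_*}\,\xi$. By interpolating linearly and adding an independent Brownian bridge, the observer obtains a process
$$
Y(t)=tz+\mathcal B(t),\qquad0\le t\le t_*,
$$
where $\mathcal B$ is a standard Brownian motion in $\mathbb R^n$ independent of $(z,y)$.

Regard $G$ as a standard Gaussian linear map on $\theta^\perp$. The observer maintains two records:

- orthonormal vectors $q_i\in\theta^\perp$ and numbers $b_i$ such that the vectors $q_i+b_i\theta$ span the past forward queries, together with the answers $Gq_i+b_iz$;
- an orthonormal basis $(v_i)$ of the span $\mathcal V$ of the past backward queries, together with $\langle v_i,z\rangle$ and $G^\top v_i$.

Given $(z,y)$ and the past, the block of $G$ orthogonal to all $q_i$ and all $v_i$ is still standard Gaussian. This follows by induction from rotation invariance, since each query reveals one column or one row of the block. Queries in the span of earlier ones are answered by linearity.

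*A new forward query.* If the observer does not halt, the enlarged span does not contain $\theta$. It therefore has an additional basis vector $q+b\theta$, where $q$ is a unit vector orthogonal to $\theta$ and to all $q_i$. Put $t=\sum_ib_i^2$. The squared projection of $\theta$ onto the enlarged span is $(t+b^2)/(1+t+b^2)$, so $t+b^2\le t_*$.

The required answer is $Gq+bz$. Its component in $\mathcal V$ is determined by the second record. Its component in $\mathcal V^\perp$ is distributed as the projection of $bz$ plus a fresh standard Gaussian vector. For $b\ne0$, the vector $(Y(t+b^2)-Y(t))/b$ is exactly $bz$ plus such a Gaussian vector. Indeed, $t$ is a stopping time and $b$ is determined by the past, so the strong Markov property applies. For $b=0$ the observer draws the Gaussian vector itself.

*A new backward query.* By linearity, we may take $v$ to be a unit vector orthogonal to $\mathcal V$. The answer is $\langle v,z\rangle\theta+G^\top v$. The observer spends one measurement on $\langle v,z\rangle$. It then knows
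$$
\langle q_i,G^\top v\rangle=\langle v,Gq_i+b_iz\rangle-b_i\langle v,z\rangle
$$
for every $i$. The remaining coordinates of $G^\top v$ are fresh standard Gaussians, which it draws itself.

The simulation uses at most $R$ measurements and does not depend on the law of $(z,y)$. ∎

### B.5 Proof of Lemma 4.5

Adaptivity is handled by a density bound that is uniform over all measurement directions. Let $\varphi_t$ denote the standard Gaussian density on $\mathbb R^t$.

**Lemma B.6.** *Let $W_1,\dots,W_n$ be independent, with densities $p_i\le B^2\varphi_1$ and means $\mu_i$. Let $V\in\mathbb R^{n\times t}$ have orthonormal columns, and let*
$$
p_V(b)=\int_{\ker V^\top}\prod_ip_i\big((Vb+u)_i\big)\,du
$$
*be the density of $V^\top W$. There are constants $C$ and $\delta\in(0,1/4]$, depending only on $B$, such that for all $b$,*
$$
p_V(b)\le\exp\big(Ct+2\delta|\mu|^2-\delta|b|^2\big).
$$

*Proof of Lemma 4.5.* Condition on the observer's internal randomness. Define $W$ by $z=\omega o+\sqrt{1-\omega^2}\,W$. Under $\mathsf P_0$, the vectors $o$, $W$ and $y$ are independent, and the first two are standard Gaussian.

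Under $\mathsf P$, the pair $(o_i,y_i)$ has relative density
$$
\Lambda_\omega(o_i,y_i)=\mathbb E_{w\sim N(0,1)}\,\Lambda\big(\omega o_i+\sqrt{1-\omega^2}\,w,\,y_i\big)\in[1/B,B].
$$
Given $(o,y)$, the $W_i$ are independent with densities at most $B^2\varphi_1$. Their means are
$$
\mu_i=\frac{\mathbb E_w\big[w\,\Lambda(\omega o_i+\sqrt{1-\omega^2}\,w,\,y_i)\big]}{\Lambda_\omega(o_i,y_i)},\qquad|\mu_i|\le B^2.
$$

By Assumptions 3.1 and 3.2, $\Lambda(z,y)=1+\sum_{l\ge k}\psi_l(y)h_l(z)$ with $\sum_l\mathbb E\psi_l^2\le B^2$. Averaging over $w$ turns $h_l$ into $\omega^lh_l(o_i)$. Averaging against $w$ turns it into $\sqrt{l(1-\omega^2)}\,\omega^{l-1}h_{l-1}(o_i)$. Write $\mathbb E_0$ for expectation under $\mathsf P_0$. Since $\omega\le1/2$,
$$
\mathbb E_0\Lambda_\omega^2\le1+B^2\omega^{2k},\qquad\mathbb E_0\mu_i^2\le kB^4\omega^{2k-2}.\tag{B.3}
$$

Given $o$, measuring $z$ is equivalent to measuring $W$. We may assume that the observer makes exactly $t=\min\{R,n\}$ measurements, in orthonormal directions. Let $b\in\mathbb R^t$ be the results, and let $V(b)$ be the matrix of adaptively chosen directions.

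Condition on $(o,y)$. Under $\mathsf P_0$, the vector $b$ is standard Gaussian. Given $b$, the vector $W$ equals $V(b)b$ plus a standard Gaussian vector in $\ker V(b)^\top$. The conditional likelihood ratio of $b$ is therefore $p_{V(b)}(b)/\varphi_t(b)$. By Lemma B.6,
$$
\int p_{V(b)}(b)^{1+\delta}\varphi_t(b)^{-\delta}\,db\le e^{C(t+|\mu|^2)}\int e^{-\delta|b|^2/2}\,db\le e^{C'(R+|\mu|^2)}.
$$

Let $\mathcal L$ be the likelihood ratio of the observer's whole view. Since $\Lambda_\omega$ and $\mu_i$ are bounded,
$$
\mathbb E_0\mathcal L^{1+\delta}\le e^{C'R}\Big(\mathbb E_0\big[\Lambda_\omega^{1+\delta}e^{C'\mu_1^2}\big]\Big)^n\le e^{C'R}\big(\mathbb E_0\Lambda_\omega^2+C''\mathbb E_0\mu_1^2\big)^n.
$$
Here we also used $\mathbb E_0\Lambda_\omega^{1+\delta}\le(\mathbb E_0\Lambda_\omega^2)^{(1+\delta)/2}\le\mathbb E_0\Lambda_\omega^2$. By (B.3), the right side is $\exp(O(R+n\omega^{2k-2}))$. Hölder's inequality applied to $\mathbb E_0[\mathcal L\mathbf 1_{\mathcal E}]$ finishes the proof. ∎

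## C Proof of Auxiliary Lemmas

### C.1 Proof of Lemma B.1

Write $c=c_j$, $\eta=\eta_j$ and $z=\langle\theta,x\rangle$. We have
$$
\Delta_j=(c-1)\theta+c\eta Th(z)P_\theta x,\qquad0\le1-c\le\tfrac12\eta^2h(z)^2|P_\theta x|^2.
$$
Part (a) follows from Gaussian moment bounds and $\eta^2d=2\alpha/j$.

For the other parts, write $\theta^*=m\theta+\sqrt{1-m^2}\,u$ with $u$ a unit vector orthogonal to $\theta$. Put $z'=\langle u,x\rangle$ and $Q=|P_\theta x|^2-z'^2$. Then
$$
z=mz^*+\sqrt{1-m^2}\,z^\circ,\qquad z'=\sqrt{1-m^2}\,z^*-mz^\circ,
$$
where $z^\circ\sim N(0,1)$ and $Q\sim\chi^2_{d-2}$ are independent of each other and of $(z^*,y)$.

Let $F$ be a smooth function of $(z,z',Q)$ that is odd in $z'$ and whose derivatives grow polynomially. Then $\mathbb EF=0$, so $\mathbb E[TF]=\mathbb E[(T-\mathbb ET)F]$. Expand $F$ in $z^*$ around $0$, with $(z^\circ,Q)$ fixed. The Taylor polynomial of degree $k-1$ contributes nothing, by Assumption 3.1. Thus
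$$
|\mathbb E[TF]|\lesssim\mathbb E\Big[|z^*|^k\sup_{|t|\le|z^*|}\big|\partial_{z^*}^kF\big|_{z^*=t}\Big].\tag{C.1}
$$

Now observe that
$$
c^p=\Big(1+\frac{2\alpha}j\,h(z)^2\big((z'/\sqrt d)^2+Q/d\big)\Big)^{-p/2}.
$$
Regard $c^p-1$ as a function of $(z,z'/\sqrt d)$. This function and its derivatives up to order $k$ are bounded by $1/j$ times a fixed polynomial in $|z|$, $|z'|$ and $Q/d$. Each application of $\partial_{z^*}$ to a function of $(z,z'/\sqrt d)$ produces a factor at most $s$. At most $i$ derivatives can fall on a factor $z'^i$. For odd $i\le k-1$, (C.1) therefore gives
$$
\big|\mathbb E[Tc^ph(z)^iz'^i]\big|\lesssim s^{k-i},\qquad\big|\mathbb E[T(c-1)h(z)z']\big|\lesssim s^{k-1}/j.\tag{C.2}
$$

For (b), we have $v_j(\theta)=\eta\,\mathbb E[Tch(z)P_\theta x]$. The part of $x$ orthogonal to $\theta$ and $u$ contributes zero by symmetry. The claim follows from (3.1) and the second bound in (C.2).

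For (c), expand
$$
\langle\theta^*,\theta^+\rangle^p=\sum_{i=0}^p\binom pi m^{p-i}(1-m^2)^{i/2}\,\eta^i\,T^ic^ph(z)^iz'^i.
$$
By (C.2), the odd terms give the stated error. In the even terms $T^i=1$, and $\mathbb E[c^ph(z)^iz'^i]$ does not depend on $\theta$. This expectation is of constant order, since $c\le1$ and both $c$ and $|h(z)z'|$ are bounded below on an event of constant probability. Collecting powers of $m$ gives
$$
a_{p,l}(j)=\binom p{2l}\eta^{2l}\,\mathbb E[c^ph(z)^{2l}z'^{2l}]+O(\eta^{2l+2})\asymp(dj)^{-l},
$$
and $a_{1,0}(j)=\mathbb Ec$.

Finally, $\mathbb E[h(z)^2|P_\theta x|^2]=d-1$, so
$$
a_{p,0}(j)=1-\frac{p\alpha}j+O\Big(\frac1{j^2}+\frac1{dj}\Big).
$$
These numbers are bounded away from zero, and the error terms have bounded sum over $j\le H$. Taking logarithms gives the product estimate. ∎

### C.2 Proof of Lemma B.2

We may take $p\ge2$. Write
$$
m_j=(\lambda_j/\lambda_{j-1})m_{j-1}+\langle\theta^*,v_j(\theta_{j-1})\rangle+\xi_j,
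$$
where $\xi_j$ is a martingale difference. Let $\tau$ be the first $j$ with $|m_j|>d^{1/(4k)}\lambda_j$, and put $Z_j=m_{j\wedge\tau}/\lambda_{j\wedge\tau}$.

On $\{\tau\ge j\}$, Lemma B.1(b) and (4.2) give
$$
|v_j(\theta_{j-1})|\lesssim\eta_j\big(d^{1/(4k)}\lambda_j\big)^{k-2}\big(|m_{j-1}|+d^{-1/2}\big)\lesssim\frac{|m_{j-1}|+d^{-1/2}}{j\,d^{1/4}}.
$$
Lemma B.1(a) gives $\|\mathbf 1\{\tau\ge j\}\xi_j\|_p/\lambda_j\lesssim\|Z_{j-1}\|_p/j+\eta_j/\lambda_j$.

Apply Burkholder's inequality to the martingale part of $Z_j$, and the triangle and Cauchy–Schwarz inequalities to its drift. With (4.2), this yields
$$
\|Z_j\|_p^2\lesssim m_0^2+\frac1{d\lambda_j^2}+\sum_{i\le j}\Big(\frac1{i^2}+\frac L{i\sqrt d}\Big)\|Z_{i-1}\|_p^2.
$$
The weights have bounded sum. Gronwall's inequality gives $\|Z_j\|_p\lesssim s_j/\lambda_j\lesssim1$.

This bound holds for every fixed moment order. Using the order $2kp$ and Markov's inequality,
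$$
\mathbb P(\tau\le H)\le\mathbb P\big(|Z_H|>d^{1/(4k)}\big)\lesssim d^{-p/2}.
$$
Since $|m_j|\le1$, we conclude that $\|m_j\|_p\le\lambda_j\|Z_j\|_p+\mathbb P(\tau\le H)^{1/p}\lesssim s_j$. ∎

### C.3 Proof of Lemma B.3

Take expectations in Lemma B.1(c) and use Lemma B.2. The error term with $i=1$ is at most $C\eta_js_j^{k-2}s_j^p\lesssim s_j^p/(j\sqrt d)$, by (4.2). For $3\le i\le k-1$ we have $\eta_j^i\lesssim s_j^{i-1}/(j\sqrt d)$ and $s_j^{k-1-i}\lesssim1$, so the same bound holds. Thus $\mathcal M_p(j)=\mathbb Em_j^p$ satisfies
$$
\mathcal M_p(j)=\sum_la_{p,l}(j)\,\mathcal M_{p-2l}(j-1)+O\Big(\frac{s_j^p}{j\sqrt d}\Big),\qquad1\le p\le k-1.
$$

Let $\mathcal M_p^0$ solve this recursion without the error term, with $\mathcal M_p^0(0)=m_0^p$ and $\mathcal M_0^0\equiv1$. Put $\mathcal D_p=|\mathcal M_p-\mathcal M_p^0|$. Unrolling the recursion gives
$$
\mathcal D_p(j)\lesssim\sum_{i\le j}\Big(\frac{\lambda_j}{\lambda_i}\Big)^p\frac1i\Big(\frac{s_i^p}{\sqrt d}+\sum_{l\ge1}d^{-l}\,\mathcal D_{p-2l}(i-1)\Big).
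$$
We have $d^{-l}\le s_i^{2l}$ and $(\lambda_j/\lambda_i)s_i\le s_j$. Induction on $p$ therefore yields
$$
\mathcal D_p(j)\lesssim L^pd^{-1/2}s_j^p.\tag{C.3}
$$
Since $\mathcal M_1^0(j)=\lambda_jm_0$, the first claim follows.

Now restrict to $p$ of the same parity as $k-1$. Either $p$ is even or $m_0>0$, so every term in the recursion for $\mathcal M_p^0$ is nonnegative. Keeping only $l=0$ gives $\mathcal M_p^0(j)\gtrsim(\lambda_j|m_0|)^p$. For $j\ge p\ge2$, keeping the contributions of $l=1$ gives
$$
\mathcal M_p^0(j)\gtrsim\sum_{\max\{p-1,\,j/2\}\le i\le j}\frac{\mathcal M_{p-2}^0(i-1)}{id}.
$$
The sum of $1/i$ over this range is bounded below. By induction on $p$, for $j\ge p$,
$$
\mathcal M_p^0(j)\gtrsim\begin{cases}d^{-p/2},&p\text{ even},\\ \lambda_jm_0\,d^{-(p-1)/2},&p\text{ odd}.\end{cases}
$$

Combine the two lower bounds at $p=k-1$ and $j\ge k-1$. For even $k$ they give $\mathcal M_{k-1}^0(j)\gtrsim\lambda_j\bar ms_j^{k-2}$. For odd $k$ they give $\mathcal M_{k-1}^0(j)\gtrsim s_j^{k-1}\ge\lambda_j\bar ms_j^{k-2}$. For smaller $j$ we use $\mathcal M_{k-1}^0(j)\ge0$. Together with (C.3), this proves the second claim. ∎

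### C.4 Proof of Lemma B.4

Put $p=k-1\ge2$. Let $\Delta$ and $\Delta'$ be the increments of the two runs at step $j$. They are independent given the past unless the sample is shared. In the shared case, the trace of their cross-covariance is $O(1/j)$ by Lemma B.1(a). Therefore
$$
\mathbb E[\Gamma_j\mid\text{past}]=\frac{\lambda_j^2}{\lambda_{j-1}^2}\Gamma_{j-1}+O\Big(|v_j(\theta_{j-1})|+|v_j(\theta'_{j-1})|+\frac{\rho_j}j\Big).
$$
After division by $\lambda_j^2$, the $L^p$ norms of the error terms sum to at most
$$
C\sum_{j\le H}\Big(\frac1{j\sqrt d\,\lambda_j}+\frac1{jd\lambda_j^2}\Big)\lesssim d^{-1/4}.
$$
This uses Lemma B.2, (4.2) and (B.1).

For the martingale part, write
$$
\Gamma_j-\Gamma_{j-1}=\langle\Delta,\theta'_{j-1}\rangle+\langle\theta_{j-1},\Delta'\rangle+\langle\Delta,\Delta'\rangle.
$$
By Lemma B.1(a), the first two terms have $L^p$ norm $O(\|\Gamma_{j-1}\|_p/j+\eta_j)$. When the samples are independent, conditioning on $\Delta'$ gives the same bound for the third term. The event that the sample is shared contributes $O(\rho_j^{1/p}/j)$.

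Burkholder's inequality now gives
$$
\Big\|\frac{\Gamma_j}{\lambda_j^2}\Big\|_p^2\lesssim1+\sum_{i\le j}\frac1{i^2}\Big\|\frac{\Gamma_{i-1}}{\lambda_{i-1}^2}\Big\|_p^2+\sum_{i\le H}\frac{\eta_i^2}{\lambda_i^4}+d^{-2/p}\sum_{i\le H}i^{-2+2/(k-2)}.
$$
The middle sum is $O(1/(d\lambda_H^4))=O(1)$. The last term is $O(H/d)=O(d^{-1/2})$ for $k=3$, and $O(Ld^{-2/p})$ for $k\ge4$. Gronwall's inequality completes the argument. ∎

### C.5 Proof of Lemma B.5

Write $\nu=\nu_{j-1}$, $\Gamma=\Gamma_{j-1}$, $z=\langle\theta,x\rangle$ and $\sigma^2=m_0^2+1/d$, so that $s_j\lesssim\sigma$. Let $m$ and $m'$ be the overlaps of the two runs with $\theta^*$. Split the increment as
$$
\Delta_j=\underbrace{\eta_jTh(z)P_\theta x}_{J_1}+\underbrace{(c_j-1)\theta}_{J_2}+\underbrace{(c_j-1)\eta_jTh(z)P_\theta x}_{J_3}.
$$
We compute squares of $\nu$-averages as integrals against $\nu\otimes\nu$.

*The term $J_1$.* The label disappears on squaring, so (1.2) applies. We have $\langle P_\theta\theta',P_{\theta'}\theta\rangle=-\Gamma(1-\Gamma^2)$. Summing (1.2) over the projected coordinate vectors therefore gives
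$$
\mathbb E|\nu[J_1]|^2\lesssim\eta_j^2d\,\mathbb E|\Gamma|^{k-1}\lesssim\lambda_j^{2k-2}/j\asymp\lambda_j^2/j^2.
$$
Taking $u=P_\theta\theta^*$ and $u'=P_{\theta'}\theta^*$ in (1.2) gives
$$
\mathbb E\langle\theta^*,\nu[J_1]\rangle^2\lesssim\eta_j^2\,\mathbb E\big[|\Gamma|^{k-1}+|\Gamma|^{k-2}(m^2+m'^2)\big]\lesssim\eta_j^2\lambda_j^{2k-2}\asymp\frac{\lambda_j^2}{dj^2}.
$$
These bounds use Hölder's inequality, Lemmas B.2 and B.4, and $s_j\lesssim\lambda_j$.

*The term $J_3$.* By Jensen's inequality, the two second moments are $O(j^{-3})$ and $O(j^{-3}/d)$. This suffices, because $1/j\lesssim\lambda_j^2$.

*The term $J_2$.* First, $\mathbb E|\nu[J_2]|^2\lesssim\mathbb E|\Gamma|/j^2\lesssim\lambda_j^2/j^2$.

For the component along $\theta^*$, write $c_j-1=-(\alpha/j)h(z)^2+r$. Uniformly in $\theta$,
$$
\|r\|_2\lesssim j^{-2}+j^{-1}d^{-1/2}\lesssim\lambda_j/j.
$$
The remainder $r$ thus contributes $O(\lambda_j^2\sigma^2/j^2)$. Expanding $h^2$ in Hermite polynomials gives $\mathbb E_x[h(\langle\theta,x\rangle)^2h(\langle\theta',x\rangle)^2]=1+O(|\Gamma|)$. Hence
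$$
\mathbb E\big(\nu[h(z)^2m]\big)^2\le\mathbb E(\nu[m])^2+C\,\mathbb E|\Gamma mm'|.
$$
The last term is $O(\lambda_j^2\sigma^2)$ by Hölder's inequality. By Lemma B.3 and (B.2),
$$
\mathbb E(\nu[m])^2\lesssim\lambda_j^2m_0^2+\frac{L^2s_j^2}d\lesssim\lambda_j^2\sigma^2,
$$
since $L^2/d\lesssim\lambda_j^2$. Multiplying by $(\alpha/j)^2$ gives the required bound. ∎

### C.6 Proof of Lemma B.6

We add an exponential tilt to the Brascamp–Lieb argument for marginal densities of product measures [3, 21].

Let $E=\ker V^\top$ and $c_i=|\Pi_Ee_i|^2$, so that $\sum_i(1-c_i)=t$. For $c_i>0$, the unit vectors $u_i=\Pi_Ee_i/\sqrt{c_i}$ satisfy $\sum_ic_iu_iu_i^\top=I_E$.

Let $g_i\ge0$ be bounded and integrable. Apply the Brascamp–Lieb inequality to $F_i(s)=g_i((Vb)_i+\sqrt{c_i}\,s)^{1/c_i}$, and bound the factors with $c_i=0$ by their suprema. Since $c^{-c/2}\le e^{(1-c)/2}$, we obtain
$$
\int_E\prod_ig_i\big((Vb+u)_i\big)\,du\le e^{t/2}\prod_i(\sup g_i)^{1-c_i}\Big(\int g_i\Big)^{c_i}.\tag{C.4}
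$$

The tails of $W_i$ are at most $B^2$ times Gaussian tails. Hence there is $C_0=C_0(B)\ge1/2$ such that $\mathbb Ee^{aW_i}\le e^{a\mu_i+C_0a^2}$ for all real $a$.

Put $\delta=1/(8C_0)$, $a=2\delta Vb$ and $g_i(w)=p_i(w)e^{a_iw}$. Then $\sup g_i\le B^2e^{a_i^2/2}$, and the left side of (C.4) equals $e^{2\delta|b|^2}p_V(b)$. Therefore
$$
p_V(b)\le(\sqrt e\,B^2)^t\exp\big(-2\delta|b|^2+2\delta|\mu||b|+4C_0\delta^2|b|^2\big).
$$
The lemma follows from $4C_0\delta^2=\delta/2$ and $2|\mu||b|\le2|\mu|^2+|b|^2/2$. ∎
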